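\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wto}{\rightharpoonup}

\title{\bf Lossless Independent Representations of Dependent Modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient modality learning seeks one encoder per modality such that the outputs are mutually independent and jointly sufficient for a response. We study when such encoders exist. Suppose that the modalities are connected by infinitely many copies of some correlated noise, however weak. We construct deterministic encoders, each seeing only its own modality, whose outputs are exactly independent standard normal variables and yet determine all of the data almost surely. The construction applies to every weakly mixing stationary multimodal process, and to arbitrary data once a common continuous variable is recorded in all modalities. In contrast, under a positive joint density a lossless independent representation exists only if the modalities are already independent. For Gaussian vectors we give a necessary and sufficient condition, which for two modalities says that the mutual information is zero or infinite. Finally, we show that independence, normality and sufficiency do not determine which modalities are useful: when all pairs share noise, any subset of the active modalities can be made the selected one.
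\end{abstract}

\section{Introduction}

Different modalities recorded on the same subject usually overlap in content. A natural aim in multimodal learning is to remove this overlap while keeping everything that matters for prediction. The DeepSuM framework of \citet{gao2025} makes the aim precise. Given modalities $X=(X^{(1)},\dots,X^{(K)})$ and a response $Y$, it asks for representations $Z_k=g_k(X^{(k)})$ such that
\begin{equation}\label{target}
Y\perp X\mid Z\qquad\text{and}\qquad Z=(Z_1,\dots,Z_K)\sim N(0,I_d).
\end{equation}
In particular the $Z_k$ are independent. This is what motivates assessing each modality by the dependence between $Z_k$ and $Y$, without a search over subsets.

The theory of DeepSuM is conditional on \eqref{target} having a solution. For one modality, solutions are provided by optimal transport \citep{huang2024}. For several modalities, one could apply the conditional distribution transform of \citet{rosenblatt1952}, known in nonlinear independent component analysis as the Darmois construction \citep{hyvarinen1999}. However, its $k$th output is a function of the first $k$ modalities. The same is true of independent complements of $\sigma$-fields \citep{rokhlin1952,vidmar2018}. The difficulty in \eqref{target} is that each encoder must remove its dependence on data that it never sees, and must do so without losing information.

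Related questions have been studied in information theory. \citet{slepian1973} showed that correlated sources can be encoded separately at their joint entropy rate, and \citet{yang2014} studied the separate extraction of nearly independent random numbers. The closest result that we know is due to \citet{vellambi2016}. They obtain jointly near-uniform encoder outputs for two i.i.d.\ sources with a nontrivial common part, when a small fraction of the symbols may be lost. These results are rate-efficient but approximate. \citet{he2021} characterize how informative exactly independent signals can be, in a model where the designer of the signals observes the whole state.

In this study we show that exact independence and exact recovery can be achieved together, with no common part and with any number of modalities. The resource that makes this possible is dependence itself. Correlated noise, even if irrelevant to $Y$, lets the encoders cancel all the other dependence between the modalities.

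We make three contributions. First, we prove that a condition which we call being \emph{linked} yields Gaussian encoders that solve \eqref{target} for all responses at once (Theorem~\ref{thm:main}). This is a distributed form of the Darmois construction, and it covers all weakly mixing data streams (Corollary~\ref{cor:stream}). Second, we find exactly which sets of modalities a solution of \eqref{target} can select when all pairs are linked (Theorem~\ref{thm:select}). The answer is a multimodal counterpart of the non-identifiability results of \citet{hyvarinen1999} and \citet{locatello2019}. Third, we settle the existence question under a positive joint density (Theorem~\ref{thm:rigid}), bound the error attainable with finitely many noise coordinates (Theorem~\ref{thm:rate}), and classify the Gaussian case (Theorem~\ref{thm:gauss}).

Several ingredients come from earlier work. Masked tables of which only one entry can be opened are due to \citet{feige1994}. The use of noisy correlation in place of shared randomness was developed by \citet{bavarian2014} and \citet{canonne2017}. Repeatedly transmitting a conditional quantile is the idea of posterior matching \citep{shayevitz2011}. The proof of Theorem~\ref{thm:rigid} adapts a familiar argument from distributed function computation \citep{han1987}. The main new steps are a protocol whose messages are exactly uniform despite the noise (Lemma~\ref{lem:protocol}) and a method for turning asymptotic correlations into exact ones (Lemma~\ref{lem:share}).

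Section 2 presents the framework and the encoding algorithm. Section 3 states the theoretical results, and Section 4 discusses their scope. All proofs are in the Appendix.

\section{Methodology}

\subsection{Notation}

All random variables take values in standard Borel spaces, so a modality may be a vector, a curve or an infinite sequence. Write $[K]=\{1,\dots,K\}$ and $X^{(B)}=(X^{(k)})_{k\in B}$. A random variable carrying the index $k$ is \emph{local} if it is a measurable function of $X^{(k)}$. For a tuple $(f_k)$ of real variables put $f_B=\prod_{k\in B}f_k$, with $f_\emptyset=1$. For uniformly bounded $\phi_n$, we write $\phi_n\wto\phi$ if $\E[t\phi_n]\to\E[t\phi]$ for every integrable $t$. Bit strings are added in $\F$.

\subsection{The Linked Modality Framework}

\begin{definition}
A \emph{representation} is a tuple $Z=(Z_1,\dots,Z_K)$ of local variables. It is \emph{independent} if its components are mutually independent, \emph{sufficient} if $Y\perp X\mid Z$, and \emph{lossless} if $X=h(Z)$ almost surely for some measurable $h$.
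\end{definition}

A lossless representation is sufficient for every response. Our condition for its existence says that some dependence between the modalities remains after any finite amount of the data has been taken into account.

\begin{definition}\label{def:link}
A nonempty set $B\subseteq[K]$ is \emph{linked} if there are $\rho\ne0$ and uniformly bounded local variables $f_k^{(n)}$, $k\in B$, $n\ge1$, such that
\[
f^{(n)}_B\wto\rho\qquad\text{and}\qquad f^{(n)}_D\wto0\quad\text{for all }\emptyset\ne D\subsetneq B .
\]
\end{definition}

Singletons are trivially linked. The next lemma gives the basic examples.

\begin{lemma}\label{lem:link}
\begin{enumerate}
\item[(i)] Suppose that $(N_{k,i},N_{l,i})_{i\ge1}$ are i.i.d.\ pairs of local variables and that $N_{k,1}$ and $N_{l,1}$ are dependent. Then $\{k,l\}$ is linked. This holds in particular if some non-atomic variable is a function of $X^{(k)}$ and also of $X^{(l)}$.
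\item[(ii)] The union of two intersecting linked sets is linked.
\end{enumerate}
\end{lemma}

Thus $[K]$ is linked whenever the pairs in (i) form a connected graph. Nothing is assumed about the rest of the data, or about its relation to the $N_{k,i}$. For example, two Brownian motions on $[0,1]$ with a constant nonzero correlation are linked through their Fourier coefficients.

\subsection{The Encoding Algorithm}\label{sec:alg}

The idea is simplest for two encoders with common randomness. One encoder publishes a masked table with an entry for each possible input of the other, and the other publishes the key to a single entry. The pair of messages is then uniform, apart from the content of the opened entry. If that entry is the conditional distribution transform of the data, it is uniform too. The messages are then independent, although together they reveal the data.

In general the encoders have only noisy randomness, from which they cannot agree on even one nontrivial bit \citep{witsenhausen1975}. A \emph{$\rho$-share}, $0<\rho\le1$, is a random $\xi\in\{\pm1\}^K$ with
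\[
\PP(\xi=s)=2^{-K}\Big(1+\rho\prod_k s_k\Big).
\]
Encoder $k$ sees only $\xi_k$. Written as bits, the first $K-1$ coordinates are independent and fair, and the last is their sum plus an independent Bernoulli$((1-\rho)/2)$ \emph{noise bit}.

Suppose that encoder $k$ has an input $v_k\in\F^{b_k}$, and that we wish to reveal a draw from a kernel $q(\cdot\mid v)$ on $\F^m$. Put $b=b_1+\dots+b_{K-1}$ and $u=(v_1,\dots,v_{K-1})\in\F^b$. For $k<K$, let $\bar v_k$ be $u$ with all blocks except the $k$th set to zero. The protocol has as parameters an odd integer $r$, powers of two $J_1,\dots,J_{K-1}$, and a kernel $q'$ close to $q$. It uses one \emph{cell} for each index $j\in[J_1]\times\dots\times[J_{K-1}]$. A cell consists of $b$ \emph{address groups} and $m$ \emph{pad groups}, each containing $r$ shares. All shares are independent.

\begin{enumerate}
\item For $k<K$, call a cell \emph{$k$-good} if the bits of encoder $k$ are constant within each group and the constants in the address groups spell $\bar v_k$. For every prefix $(j_1,\dots,j_{k-1})$, encoder $k$ draws $\sigma_k(j_1,\dots,j_{k-1})$ uniformly from those $j_k$ for which all cells with prefix $(j_1,\dots,j_k)$ are $k$-good. If there are none, it draws uniformly from $[J_k]$. Let $\Gamma_k=\{j:j_k=\sigma_k(j_1,\dots,j_{k-1})\}$.
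\item For $k<K$, let $p_k(j)\in\F^m$ list the first bit of encoder $k$ in each pad group of cell $j$. Encoder $k$ outputs $M_k=(\sigma_k,(p_k(j))_{j\in\Gamma_k})$.
\item In every cell $j$, encoder $K$ takes the majority of its bits in each group. This gives $\hat u(j)\in\F^b$ from the address groups and $p_K(j)\in\F^m$ from the pad groups. It draws $w(j)\sim q'(\cdot\mid\hat u(j),v_K)$ and outputs the table $M_K=(w(j)+p_K(j))_j$.
\item The sets $\Gamma_1,\dots,\Gamma_{K-1}$ have exactly one common element $j^*$. The decoder computes
\[
\Psi(M)=M_K(j^*)+\sum_{k<K}p_k(j^*).
\]
\end{enumerate}

Each $M_k$ is a bit string of fixed positive length. The full encoder repeats this protocol on finer and finer quantizations of $X$. At each stage, $q$ is the conditional distribution transform of the current quantization given all earlier messages. The shares and the private randomness are extracted from the modalities themselves, so the final encoders are deterministic.

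\subsection{Modality Selection}

Following \citet{gao2025}, the active set is $\mathcal A=\{k:X^{(k)}\not\perp Y\}$. A modality is selected when the distance covariance between its representation and $Y$ is positive. At the population level the selected set is therefore
\[
\mathcal A(Z)=\{k:Z_k\not\perp Y\}.
\]
Clearly $\mathcal A(Z)\subseteq\mathcal A$. We ask what else \eqref{target} implies about $\mathcal A(Z)$.

\section{Theoretical Properties}

\subsection{Existence of Lossless Independent Representations}

\begin{theorem}\label{thm:main}
Suppose that $K\ge2$ and $[K]$ is linked. For any $d_1,\dots,d_K\ge1$ there are measurable maps $g_k$ into $\mathbb R^{d_k}$ and a measurable map $h$ such that, with $Z_k=g_k(X^{(k)})$ and $d=\sum_kd_k$,
\[
Z\sim N(0,I_d)\qquad\text{and}\qquad X=h(Z)\quad\text{almost surely}.
\]
In particular, $Z$ solves \eqref{target} for every response $Y$.

More generally, a lossless independent representation exists if $[K]$ has a partition into linked sets $C_1,\dots,C_s$ with $X^{(C_1)},\dots,X^{(C_s)}$ mutually independent. It can be taken standard normal if every modality is non-atomic.
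\end{theorem}

Theorem~\ref{thm:main} places no limit on the strength of the dependence that is removed. For instance, take any data at all and record the same continuous variable, such as a time stamp, in every modality. Then \eqref{target} has a solution. For data streams no such addition is needed.

\begin{corollary}\label{cor:stream}
Let $X^{(k)}=(X^{(k)}_t)_{t\in\mathbb Z}$, and suppose that the joint process is stationary and weakly mixing. Then $X$ has a lossless independent representation.
\end{corollary}

This includes all i.i.d.\ sequences of $K$-tuples and all stationary irreducible aperiodic finite Markov chains, whatever the dependence between the modalities.

\subsection{Modality Selection Properties}

\begin{theorem}\label{thm:select}
Let $K\ge2$, and let $Y$ take finitely many values.
\begin{enumerate}
\item[(i)] If $[K]$ is linked, there is a lossless solution of \eqref{target} in which any $K-1$ of the $Z_k$ are jointly independent of $Y$.
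\item[(ii)] If every pair is linked, then for every $D\subseteq\mathcal A$ there is a lossless solution of \eqref{target} with $\mathcal A(Z)=D$.
\end{enumerate}
\end{theorem}

Part (i) applies even if $Y$ is a nonconstant function of $X^{(1)}$ alone. The selection rule then discards every modality, while prediction from $Z$ needs every one of them. Part (ii) shows that \eqref{target} implies nothing about $\mathcal A(Z)$ beyond the trivial inclusion. A guarantee for modality selection must therefore use more than \eqref{target}, such as the training objective, the class of encoders, or the sufficiency of each $Z_k$ for its own modality.

\subsection{Modalities with a Positive Joint Density}

Let $\pi$ be the product of the laws of the modalities, and suppose that the law of $X$ is equivalent to $\pi$. Fix a Borel injection $\iota$ from the space of possible laws of $Y$ into $[0,1]$, and set $\kappa(x)=\iota(\PP(Y\in\cdot\mid X=x))$. Define
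\[
T_k=\kappa(X^{(k)},\cdot\,),
\]
viewed as an element of the $L^2$ space of the other modalities under $\pi$. This local variable records how modality $k$ acts on the response.

\begin{theorem}\label{thm:rigid}
Suppose that the law of $X$ is equivalent to $\pi$. A representation is sufficient if and only if each $T_k$ is almost surely a function of $Z_k$. Hence an independent sufficient representation exists if and only if $T_1,\dots,T_K$ are mutually independent. A lossless independent representation exists if and only if the modalities are mutually independent.
\end{theorem}

For a finite i.i.d.\ sample from a dependent law with a positive density, a lossless independent representation is thus impossible. For the infinite sample it exists, by Corollary~\ref{cor:stream}. The next result describes the passage between the two cases for a fixed signal.

\begin{theorem}\label{thm:rate}
Let $K=2$ and $X^{(k)}=(S_k,N_k,U_k)$. Here $S=(S_1,S_2)$ is a dependent pair with full support on a finite product set, $N=(N_1,N_2)$ consists of $n$ independent $\rho$-shares with $0<\rho<1$, and $U_k$ is uniform on $[0,1]$. Assume that $S,N,U_1,U_2$ are independent. Let $e_n$ be the infimum of $\PP(h(Z)\ne S)$ over all independent representations $Z$ and all decoders $h$. There are $a,c,C>0$, depending only on $\rho$ and the law of $S$, such that
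\[
c(1-\rho)^n\le e_n\le Cn^{-a}\qquad(n\ge1).
\]
\end{theorem}

So adding correlated noise to the modalities makes the cost of exact independence vanish at a polynomial rate or faster.

\subsection{Linear Case}

Let $X$ be a finite-dimensional Gaussian vector, possibly with a singular covariance matrix. A \emph{relation} on $B\subseteq[K]$ is a family of nonzero centered linear functions $\ell_k$ of $X^{(k)}$, $k\in B$, such that $\sum_{k\in B}\ell_k=0$ almost surely and every proper subfamily is linearly independent. Join two modalities if they occur in a common relation, and let $C_1,\dots,C_s$ be the connected components.

\begin{theorem}\label{thm:gauss}
\begin{enumerate}
\item[(i)] A lossless independent representation exists if and only if the vectors $X^{(C_1)},\dots,X^{(C_s)}$ are mutually uncorrelated. For $K=2$, it exists if and only if the mutual information $I(X^{(1)};X^{(2)})$ is $0$ or $\infty$.
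\item[(ii)] Suppose that $X$ has a nonsingular covariance matrix with blocks $\Sigma_{kl}$, and that $Y=\sum_k\beta_k^\top X^{(k)}+\epsilon$ with $\epsilon$ independent of $X$. An independent sufficient representation exists if and only if $\beta_k^\top\Sigma_{kl}\beta_l=0$ for all $k\ne l$.
\end{enumerate}
\end{theorem}

Both statements allow arbitrary measurable encoders. By (ii), nonlinear encoders do not help in a nondegenerate linear model. By (i), a single exact linear relation between two modalities removes the obstruction completely.

\section{Conclusion and Discussion}

The target of sufficient modality learning behaves in two opposite ways. Under a positive joint density it is attainable only when the relevant parts of the modalities are already independent. For linked modalities it is attainable for every response, but it does not identify the useful modalities.

These are population results. The encoders depend on the law of the data and are only shown to be measurable. They are not built to commute with time shifts, and their size grows very quickly. We make no claim that a training algorithm will find them.

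Two questions remain open. The first is the true order of $e_n$ in Theorem~\ref{thm:rate}. The second is a necessary and sufficient condition for general laws. The simplest undecided case is a pair of Gaussian sequences whose canonical correlations are less than one and tend to zero, but are not square summable.

\appendix
\section{Proofs}

\subsection{Linked Sets}

Since $L^1(\sigma(X))$ is separable, the convergence $\wto$ is metrizable on uniformly bounded sets of functions of $X$. An iterated limit of finitely many uniformly bounded arrays is therefore also a limit along one common diagonal sequence. Multiplication by a fixed bounded variable preserves $\wto$.

\begin{proof}[Proof of Lemma~\ref{lem:link}]
(i) Choose bounded functions $f,f'$ such that $f(N_{k,1})$ and $f'(N_{l,1})$ are centered and their product has mean $\rho\ne0$. Each of the sequences $f(N_{k,i})$, $f'(N_{l,i})$ and $f(N_{k,i})f'(N_{l,i})-\rho$ is bounded and orthogonal. By Bessel's inequality each tends weakly to zero. For a common non-atomic variable, map it to a uniform variable and let $N_{k,i}=N_{l,i}$ be the $i$th binary digit.

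(ii) Let $f^{(n)}$ and $\tilde f^{(n)}$ witness that $B$ and $\tilde B$ are linked, and set them equal to $1$ outside these sets. Put $F_k=f_k^{(n)}\tilde f_k^{(n')}$, and let $n'\to\infty$ and then $n\to\infty$. The limit of $F_D$ is a constant. It is nonzero exactly when $D\cap B\in\{\emptyset,B\}$ and $D\cap\tilde B\in\{\emptyset,\tilde B\}$. As $B\cap\tilde B\ne\emptyset$, the only nonempty such $D\subseteq B\cup\tilde B$ is the union.
\end{proof}

\subsection{Exact Shares}

If $B$ is linked and $|B|\ge2$, then $X^{(k)}$ is non-atomic for each $k\in B$. Indeed, on an atom $G=\{X^{(k)}=x\}$ the variable $f_k^{(n)}$ is constant, and this constant tends to zero because $f_k^{(n)}\wto0$. Then $\E[\one_Gf_B^{(n)}]\to0$, contradicting $\rho\ne0$.

We use the purification theorem of \citet{dvoretzky1951}. Let $X^{(k)}$ be non-atomic, let $p(a\mid x)$ be a kernel into a finite set, and let $t_1,\dots,t_N$ be integrable. Then there is a function $c$ with
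\[
\E[t_i\one\{c(X^{(k)})=a\}]=\E[t_i\,p(a\mid X^{(k)})]\quad\text{for all }i,a .
\]
For non-atomic modalities and any finite-valued $V$, this has two consequences.
\begin{itemize}
\item[(P1)] There is a local variable with any prescribed finitely supported law that is independent of $V$.
\item[(P2)] Given local $f_k\in[-1,1]$, there are local signs $\xi_k$ with $\E[\xi_D\mid V]=\E[f_D\mid V]$ for all $D$.
\end{itemize}
For (P2), replace the $f_k$ one at a time. The test variables $t_i$ are the indicators of the values of $V$ multiplied by products of the other current coordinates.

\begin{lemma}\label{lem:share}
Suppose that $K\ge2$ and $[K]$ is linked. There is $\rho\in(0,1)$ such that, for every finite-valued random variable $V$, there are local signs $\xi_1,\dots,\xi_K$ that form a $\rho$-share independent of $V$.
\end{lemma}

It is essential below that $\rho$ does not depend on $V$.

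\begin{proof}
After rescaling and a change of sign, we may assume in Definition~\ref{def:link} that $|f_k^{(n)}|\le1/2$ and $\rho>0$. Put $c_{[K]}=\rho$, and $c_B=0$ for the other nonempty $B$. A \emph{test space} is a finite-dimensional space of bounded random variables. We prove the following by induction on $s=0,\dots,K$.

\medskip\noindent
\emph{Claim.} For every test space $\mathcal T$ there are local $\tilde f_k^{(n)}$ with $\|\tilde f_k^{(n)}-f_k^{(n)}\|_\infty\to0$ and
\[
\E[t\tilde f_B^{(n)}]=c_B\,\E[t]\qquad\text{for all }t\in\mathcal T,\ 1\le|B|\le s .
\]

The case $s=0$ is trivial. Assume the claim for $s-1$ and fix $\mathcal T$. For bounded $\phi$, let $L\phi\in\mathcal T^*$ be the functional $t\mapsto\E[t\phi]$.

\emph{Step 1: stable ranges.} Let $|B|=s$ and let $\mathcal S$ be a test space. Call a tuple $(\phi_k)_{k\in B}$ of bounded local variables \emph{$\mathcal S$-pure} if $\E[t\phi_D]=0$ for all $t\in\mathcal S$ and all $\emptyset\ne D\subsetneq B$. Let $R_B(\mathcal S)\subseteq\mathcal T^*$ be the span of $L\phi_B$ over all such tuples. This space decreases as $\mathcal S$ grows. Choose $\mathcal S_0\supseteq\mathcal T$ minimizing $\sum_{|B|=s}\dim R_B(\mathcal S_0)$. Then $R_B(\mathcal S)$ is the same space $R_B$ for all $\mathcal S\supseteq\mathcal S_0$.

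\emph{Step 2: correctors.} Choose tuples $\phi^1,\dots,\phi^N$ in turn, where $\phi^i$ is indexed by a set $B_i$ of size $s$ and is $\mathcal S_{i-1}$-pure, and
\[
\mathcal S_i=\operatorname{span}\{t\phi^i_D:\ t\in\mathcal S_{i-1},\ D\subseteq B_i\}\supseteq\mathcal S_{i-1}.
\]
By Step 1, the tuples available at each choice still span $R_B$. So we can arrange that $\{L\phi_B^i:B_i=B\}$ is a basis of $R_B$ for every $B$ of size $s$.

\emph{Step 3: correction.} Apply the claim for $s-1$ to $\mathcal S_N$, and call the result $h^{(n)}$. For $|B|=s$, the restriction of $h^{(n)}$ to $B$ is $\mathcal S_N$-pure, so $Lh_B^{(n)}\in R_B$. Moreover $Lh_B^{(n)}\to c_BL1$, so $c_BL1\in R_B$ as well. Hence
\[
c_BL1-Lh_B^{(n)}=\sum_{i:B_i=B}\theta_i^{(n)}L\phi_B^i,\qquad\theta_i^{(n)}\to0 .
\]
Choose numbers $\lambda_{ik}^{(n)}$, $k\in B_i$, of modulus $|\theta_i^{(n)}|^{1/s}$ and with product $\theta_i^{(n)}$. Set
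\[
\tilde f_k^{(n)}=h_k^{(n)}+\sum_{i:k\in B_i}\lambda_{ik}^{(n)}\phi_k^i .
\]
Then $\|\tilde f_k^{(n)}-f_k^{(n)}\|_\infty\to0$.

Let $t\in\mathcal T$ and $1\le|B|\le s$, and expand $t\tilde f_B^{(n)}$ into monomials. In a given monomial, consider the last tuple in the order $\phi^1,\dots,\phi^N,h^{(n)}$ that contributes a factor. Let $D$ be the set of indices at which it contributes. The product of $t$ and the remaining factors lies in $\mathcal S_{i-1}$ if this tuple is $\phi^i$, and in $\mathcal S_N$ if it is $h^{(n)}$. So the monomial has mean zero unless $|D|=s$. If $|D|=s$, then $D=B$, and the monomial is $th_B^{(n)}$ or $\theta_i^{(n)}t\phi_B^i$ with $B_i=B$. Thus $L\tilde f_B^{(n)}=0=c_BL1$ for $|B|<s$, and $L\tilde f_B^{(n)}=c_BL1$ for $|B|=s$. This proves the claim.

Now take $s=K$, let $\mathcal T$ be the space of functions of $V$, and take $n$ so large that $|\tilde f_k^{(n)}|\le1$. By (P2) there are local signs with $\E[\xi_B\mid V]=c_B$ for all nonempty $B$. These moments determine the conditional law of $\xi$, which is that of a $\rho$-share.
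\end{proof}

\subsection{Analysis of the Protocol}

For a kernel $q$ into $\F^m$, write $q_\eta=(1-\eta)q+\eta2^{-m}$.

\begin{lemma}\label{lem:protocol}
Let $K\ge2$, $\rho\in(0,1]$ and $\eta\in(0,1)$, and let $q$ be any kernel from $\prod_k\F^{b_k}$ to $\F^m$. The parameters in Section~\ref{sec:alg} can be chosen so that the following hold for every input $v$.
\begin{enumerate}
\item[(a)] $M=(M_1,\dots,M_K)$ has density $2^mq_\eta(\Psi(M)\mid v)$ with respect to the uniform law.
\item[(b)] $\Psi(M)\sim q_\eta(\cdot\mid v)$, and any $K-1$ of the messages are jointly uniform.
\end{enumerate}
The protocol uses finitely many shares and one finite-valued private random variable per encoder.
\end{lemma}

\begin{proof}
The last statement is clear, since all random choices can be tabulated in advance. Fix $v$, and let $q'$ be arbitrary for the moment.

\emph{Step 1: the pads.} Let $\mathcal G$ be generated by all private randomness, all noise bits, all bits in address groups, and the differences between the bits of encoder $k$ within each pad group, for $k<K$. Then $\sigma=(\sigma_1,\dots,\sigma_{K-1})$, $\hat u(j)$ and $w(j)$ are $\mathcal G$-measurable. Given $\mathcal G$, the $p_k(j)$ with $k<K$ are independent and uniform. Flipping an odd number $r$ of bits, all at once, flips their majority. Hence
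\[
p_K(j)=\sum_{k<K}p_k(j)+E(j)
\]
for some $\mathcal G$-measurable $E(j)\in\F^m$. It follows that $\Psi(M)=W:=w(j^*)+E(j^*)$.

Given $\mathcal G$, the bits published for different cells are independent. If $j\ne j^*$, some $p_k(j)$ is not published, so $M_K(j)$ and the published pads of cell $j$ are jointly uniform. For $j^*$ they are uniform subject to their sum being $W$. So, given $(\sigma,W)$, the rest of $M$ is uniform on the set $\{\Psi=W\}$.

\emph{Step 2: the indices.} The bits of encoders $1,\dots,K-1$ are independent and fair. Fix $k<K$ and a prefix $(j_1,\dots,j_{k-1})$. The cells with this prefix fall into $J_k$ slabs according to $j_k$. The selection rule treats the slabs symmetrically, so the selected index is uniform and independent of the bits of encoder $k$ in the selected slab. The rule also treats the cells within a slab symmetrically, and different prefixes are independent.

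Therefore $\sigma_k$ is uniform. Given $\sigma_k$, the bits of encoder $k$ in any cell of $\Gamma_k$ have a law $\nu_k$ that depends neither on $\sigma_k$ nor on the cell. Given $\sigma$, the bits of the first $K-1$ encoders in cell $j^*$ thus have law $\nu_1\otimes\dots\otimes\nu_{K-1}$, and they are independent of the noise bits. So $\sigma$ is uniform and independent of $(\hat u(j^*),E(j^*))$ and of $W$. With Step 1, this shows that $M$ has density $2^m\PP(W=\mu')|_{\mu'=\Psi(M)}$ with respect to the uniform law.

\emph{Step 3: the error.} A cell is $k$-good with probability $p=2^{-rb-(r-1)m}$. Under $\nu_k$ it fails to be $k$-good with probability at most $(1-p^{J_{k+1}\cdots J_{K-1}})^{J_k}$. Suppose that $j^*$ is $k$-good for all $k<K$. Then $(\hat u(j^*),E(j^*))=(u,0)$ unless the noise bits form a majority in some group. By Hoeffding's inequality,
\[
\PP\{(\hat u(j^*),E(j^*))\ne(u,0)\}\le(b+m)e^{-r\rho^2/2}+\sum_{k<K}\big(1-p^{J_{k+1}\cdots J_{K-1}}\big)^{J_k}.
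\]
Choose $r$, and then $J_{K-1},J_{K-2},\dots,J_1$ in this order, so that the right side is at most $\delta=\eta2^{-m}/4$.

\emph{Step 4: exact compensation.} The law of $(\hat u(j^*),E(j^*))$ depends on $u$, but not on $v_K$ or $q'$. For functions $F$ on $\F^m\times\F^b$ define
\[
(\Lambda F)(w,u)=\E_u\big[F(w+E(j^*),\hat u(j^*))\big].
\]
Fix $v_K$ and regard kernels as functions of $(w,u)$. Then $\PP(W=w)=(\Lambda q')(w,u)$. By Step 3, $\|I-\Lambda\|\le2\delta$ for the supremum norm. Set
\[
q'=\Lambda^{-1}q_\eta=\sum_{i\ge0}(I-\Lambda)^iq_\eta .
\]
Since $\|q'-q_\eta\|_\infty\le2\delta/(1-2\delta)\le\eta2^{-m}$, we have $q'\ge0$. If $\sum_wF(w,u)$ does not depend on $u$, then $\sum_w((I-\Lambda)F)(w,u)=0$. Hence $\sum_wq'(w,u)=1$. So $q'$ is a kernel, $W\sim q_\eta(\cdot\mid v)$, and (a) holds.

Finally, if one message is drawn uniformly and the others are fixed, then $\Psi(M)$ is uniform. Integrating the density in (a) over that message therefore gives $1$. This proves (b).
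\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:select} and Corollary~\ref{cor:stream}}

We first record a discrete form of the conditional distribution transform.

\begin{lemma}\label{lem:quantile}
Let $V$ take at most $N$ values, let $A$ be a function of $V$, and let $m\ge1$. There is a kernel $q$ into $\F^m$ with the following property for all $\eta\in(0,1)$. If $W\sim q_\eta(\cdot\mid V)$, then $W$ is uniform and independent of $A$, and $V$ can be recovered from $(A,W)$ with error probability at most $\eta+N2^{-m}$.
\end{lemma}

\begin{proof}
For each value $a$ of $A$, partition $[0,1)$ into intervals $I_v$ of lengths $\PP(V=v\mid A=a)$. Let $q(\cdot\mid v)$ be the law of the first $m$ binary digits of a uniform point of $I_v$. Given $A$, this point is uniform on $[0,1)$. Its digits and $A$ determine $V$ unless its dyadic cell meets two intervals, and there are at most $N$ such cells. Mixing with the uniform law preserves uniformity given $A$ and adds at most $\eta$ to the error.
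\end{proof}

\begin{proposition}\label{prop:extend}
Suppose that $K\ge2$, $[K]$ is linked, and $Y$ is finite-valued. Let $A_k^0$ be finite, possibly empty, local bit strings whose bits are all independent and fair. They can be extended to infinite local bit sequences such that all bits are independent and fair, the sequences together determine $X$ almost surely, and the new bits of any $K-1$ modalities are independent of $(Y,A^0)$.
\end{proposition}

\begin{proof}
Choose finite-valued local variables $Q_k^t$ with $\sigma(Q_k^t)\uparrow\sigma(X^{(k)})$. Suppose that local strings $A_k^0,\dots,A_k^{t-1}$ have been constructed and that all their bits are independent and fair. Put
\[
V_k=(Q_k^t,A_k^0,\dots,A_k^{t-1}),\qquad V=(V_k)_k,\qquad A=(A_k^0,\dots,A_k^{t-1})_k,
\]
and code $V_k$ as a bit string. Take $q$ from Lemma~\ref{lem:quantile}, with $\eta+N2^{-m}\le2^{-t}$, and define it arbitrarily on inputs of probability zero. Take the protocol of Lemma~\ref{lem:protocol} for this kernel, with $\rho$ from Lemma~\ref{lem:share}.

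The protocol needs a fixed finite list of shares and private variables. Construct them one at a time by Lemma~\ref{lem:share} and (P1), making each independent of $(Y,V)$ and of all those constructed before it. Run the protocol on the input $V$, and let $A_k^t$ be the message of encoder $k$. It is a nonempty local bit string.

Given $(Y,V)$, the tuple $A^t$ has density $2^mq_\eta(\Psi(\cdot)\mid V)$ with respect to the uniform law. By Lemma~\ref{lem:quantile}, $\E[q_\eta(w\mid V)\mid A]=2^{-m}$ for every $w$. Hence $A^t$ is uniform and independent of $A$, and the induction continues.

By Lemmas~\ref{lem:protocol}(b) and~\ref{lem:quantile}, $Q^t$ can be recovered from $(A^0,\dots,A^t)$ with error probability at most $2^{-t}$. For fixed $s$, the variable $Q^s$ is a function of $Q^t$ whenever $t\ge s$. So $Q^s$ is a limit in probability of functions of the bits, and is almost surely such a function itself. The same then holds for $X$.

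Lastly, any $K-1$ components of $A^t$ are independent of $(Y,V)$ by Lemma~\ref{lem:protocol}(b), and $V$ contains all earlier bits. The final assertion follows by induction on $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:extend} with $Y$ constant and $A^0$ empty. Split the $k$th sequence into $d_k$ infinite subsequences, read each as the binary expansion of a number in $[0,1]$, and apply the standard normal quantile function. The resulting $Z$ is standard normal and almost surely determines all the bits, and hence $X$.

For the general statement, do this within each $C_j$ having at least two elements. For a singleton take $Z_k=X^{(k)}$. If this modality is non-atomic, compose with an isomorphism modulo null sets onto $(\mathbb R^{d_k},N(0,I_{d_k}))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stream}]
By Lemma~\ref{lem:link}(ii), the maximal linked sets partition $[K]$. By Theorem~\ref{thm:main}, it suffices to show that the corresponding groups of modalities are mutually independent. Suppose not, and let $C_1,\dots,C_s$ be a minimal dependent family of them, so that $s\ge2$.

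There are local indicators $\phi_k$ such that $\E\prod_j\phi_{C_j}\ne\prod_j\E\phi_{C_j}$. Put $w_j=\phi_{C_j}-\E\phi_{C_j}$. By minimality, $\E\prod_{j\in J}w_j$ is zero for $\emptyset\ne J\subsetneq[s]$ and nonzero for $J=[s]$. Choose constants $\psi_k$ with $\psi_{C_j}=-\E\phi_{C_j}$. Let $(f_k^{(a)})_{k\in C_j}$ witness that $C_j$ is linked, with limit $\rho_j$. Writing $\tau$ for the time shift, define the local variables
\[
F_k=(\phi_k\circ\tau^n)\,f_k^{(a_j)}+\psi_k\,f_k^{(a_j')},\qquad k\in C_j .
\]
Let $a_1,a_1',\dots,a_s,a_s'$ tend to infinity one after another. In the expansion of $F_D$, a term survives only if each of the $2s$ tuples appears with all of its coordinates or with none. So the limit is zero unless $D=\bigcup_{j\in J}C_j$ for some $J$. In that case it is $\prod_{j\in J}\rho_j\,(w_j\circ\tau^n)$.

Weak mixing provides a sequence of $n$ along which $\phi\circ\tau^n\wto\E\phi$ for every bounded function $\phi$ of $X$ \citep[Chapter~1]{walters1982}. Along this sequence, the limit for nonempty $D$ is a constant that is nonzero exactly when $D=C_1\cup\dots\cup C_s$. This union is therefore linked, contradicting maximality.
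\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Part (i) is Proposition~\ref{prop:extend} with $A^0$ empty, followed by the passage from bits to normal variables above.

For (ii), every nonempty set is linked by Lemma~\ref{lem:link}(ii). It suffices to find independent fair local signs $A_k^0$, $k\in D$, each dependent on $Y$. Indeed, take $A_k^0$ empty for $k\notin D$ and apply Proposition~\ref{prop:extend}. Then $Z_k$ determines $A_k^0$ for $k\in D$, and $Z_k\perp Y$ for $k\notin D$.

For $k\in D$, choose a centered local indicator $\phi_k$ with $\E[\phi_k\mid Y]\not\equiv0$. For every $B\subseteq D$ with $|B|\ge2$, apply Lemma~\ref{lem:share} to the modalities in $B$. This gives $\rho_B$-shares $\xi^B$ that are independent of each other and of $(Y,(\phi_k)_k)$. For small $\varepsilon>0$ put
\[
f_k=\varepsilon\phi_k+\sum_{B\ni k}\lambda_{Bk}\,\xi_k^B,\qquad
\prod_{k\in B}\lambda_{Bk}=\theta_B,\qquad|\lambda_{Bk}|=|\theta_B|^{1/|B|},
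\]
with $\theta_B$ still to be chosen. Then $\E[f_k\mid Y]=\varepsilon\E[\phi_k\mid Y]$ and $\E f_k=0$.

For $|B|\ge2$, the mean $\E f_B$ equals $\rho_B\theta_B$ plus constant multiples of terms $\varepsilon^{|B_0|}\theta_{B_1}\cdots\theta_{B_i}$. Here $B$ is the disjoint union of $B_0,\dots,B_i$, and $B_1,\dots,B_i$ are proper subsets of $B$. By induction on $|B|$, we can choose $\theta_B=O(\varepsilon^{|B|})$ so that $\E f_B=0$. Then $|f_k|\le1$ for small $\varepsilon$, and (P2) with $V=Y$ gives the required signs.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:rigid}--\ref{thm:gauss}}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
A representation is sufficient exactly when $\kappa(X)=h(Z)$ almost surely for some measurable $h$. By equivalence, this identity holds under the law of $X$ if and only if it holds under $\pi$. If it holds, Fubini's theorem gives
\[
T_k=h\big(Z_k,(g_l(\cdot))_{l\ne k}\big)\quad\text{almost surely},
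\]
so $T_k$ is a function of $Z_k$.

Conversely, on $L^2(\pi)$ let $\Pi_k$ be conditional expectation given $T_k$ and the modalities other than $k$. By the definition of $T_k$, we have $\Pi_k\kappa=\kappa$. Since $\pi$ is a product measure, $\Pi_1\cdots\Pi_K$ is conditional expectation given $(T_1,\dots,T_K)$. So $\kappa$ is a function of $(T_1,\dots,T_K)$. This proves the first assertion, and the second follows by taking $Z_k=T_k$.

If $X=h(Z)$ almost surely, this also holds under $\pi$. Fixing suitable values of the other modalities shows that $X^{(k)}$ is a function of $Z_k$. Independence of the $Z_k$ then forces independence of the modalities. The converse is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Lower bound.} The density of $X$ with respect to $\pi$ is at least $c_1(1-\rho)^n$ for some $c_1>0$. A decoder with error $e$ therefore has error at most $e'=e/(c_1(1-\rho)^n)$ under $\pi$. Fixing a suitable value of the other modality, we obtain for each $k$ a function $\tilde S_k$ of $Z_k$ with $\PP(\tilde S_k\ne S_k)\le e'$. The two estimates are independent. Hence the total variation distance between the law of $S$ and the product of its marginals is at most $4e'$. This distance is a positive constant.

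\emph{Upper bound.} Let $S$ take $N_0$ values and let $\varepsilon\in(0,1)$. Apply Lemma~\ref{lem:quantile} with $V=S$, $A$ constant, $\eta=\varepsilon/2$ and $m=\lceil\log_2(2N_0/\varepsilon)\rceil$. Then $\delta=\eta2^{-m}/4\ge\varepsilon^2/(32N_0)$.

We modify the protocol so that the pad bits are selected separately. Each of $J$ cells has $b$ address groups and, for each $i\in[m]$, a list of $J'$ candidate pad groups. Encoder 1 picks $j^*$ uniformly among the cells whose address groups are constant and spell $v_1$. In cell $j^*$, for each $i$, it picks uniformly a candidate group in which its bits are constant. When no admissible choice exists, it picks uniformly from all possibilities. It outputs these indices and its first bit in each of the $m$ chosen groups.

Encoder 2 draws $w(j)$ as before. For every cell $j$, every $i$ and every candidate group in the $i$th list, it outputs $w_i(j)$ plus its majority bit in that group. The decoder adds the $m$ published bits to the corresponding entries. All private randomness is taken from $U_1$ and $U_2$.

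Steps 1, 2 and 4 in the proof of Lemma~\ref{lem:protocol} still apply. Each unopened entry is masked by its own unpublished fair bit. By symmetry of the cells and of the candidates, the indices are uniform and independent of the decoded address and the pad errors. The bound in Step 3 becomes
\[
(b+m)e^{-r\rho^2/2}+\exp(-J2^{-rb})+m\exp(-J'2^{1-r}).
\]
This is at most $\delta$ for some odd $r=O(\log(2/\varepsilon))$ and powers of two $J=O(2^{rb}\log(1/\delta))$ and $J'=O(2^r\log(m/\delta))$. The messages are then jointly uniform, hence independent, and they determine $S$ with error at most $\varepsilon$. The number of shares is $Jr(b+mJ')$, which is bounded by a polynomial in $1/\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
(i) Given a relation on $B$, put $f_k^{(n)}=\cos(n\ell_k)$. Then
\[
f_D^{(n)}=2^{-|D|}\sum_{s\in\{\pm1\}^D}\exp\Big(\mathrm in\sum_{k\in D}s_k\ell_k\Big).
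\]
By the Riemann--Lebesgue lemma, $e^{\mathrm in\ell}\wto0$ for each nonzero centered Gaussian variable $\ell$. For nonempty $D$, the sum $\sum_{k\in D}s_k\ell_k$ vanishes only if $D=B$ and all the signs agree. So $B$ is linked, with $\rho=2^{1-|B|}$. By Lemma~\ref{lem:link}(ii), each $C_j$ is linked. Theorem~\ref{thm:main} now gives sufficiency of the condition.

For necessity, let $H_k$ be the span in $L^2$ of the centered coordinates of $X^{(k)}$, and concatenate bases of $H_1,\dots,H_K$. The linear dependencies of this list are spanned by those of minimal support. Grouping the terms of a minimal dependency by modality gives a relation, so its support lies within one component. It follows that the spaces $\sum_{k\in C_j}H_k$, $j\in[s]$, form a direct sum.

Bases of these spaces thus form a nondegenerate Gaussian vector. Hence the law of $(X^{(C_1)},\dots,X^{(C_s)})$ is equivalent to the product of its $s$ marginals. A lossless independent representation remains one when each component is treated as a single modality. By Theorem~\ref{thm:rigid}, the components are independent. For $K=2$, a relation exists exactly when $H_1\cap H_2\ne\{0\}$, that is, when the mutual information is infinite.

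(ii) The law of $X$ is equivalent to $\pi$, and $\kappa(x)$ is an injective function of $\sum_k\beta_k^\top x^{(k)}$. So $T_k$ is an injective function of $\beta_k^\top X^{(k)}$. By Theorem~\ref{thm:rigid}, an independent sufficient representation exists exactly when these jointly Gaussian variables are uncorrelated.
\end{proof}

\end{document}
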